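# Flat-Histogram Particle Dual Ascent: Statistical complexity determines the cost of finding an easy-to-sample mean field optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees for entropy-regularized mean field networks cost $\exp(O(1/\lambda))$, where $\lambda$ is the regularization strength, because the intermediate distributions may be hard to sample. We ask what training costs when the *optimal* distribution alone satisfies a Poincaré inequality. The answer depends on the statistical complexity of the neurons as functions of their input.

For every bounded, convex and symmetric function class, we determine the exponent of the query complexity up to a logarithmic factor. It is $o(1/\lambda)$ exactly when the class is learnable. It is $\Theta(\lambda^{-d/(2s+d)})$ for $s$-smooth neurons on $[0,1]^d$, and $\Theta(\lambda^{-1/2})$ for norm-constrained neurons in high dimension. The dependence on the numbers of examples and parameters is polynomial. Our algorithm re-weights Markov chains that need not mix.

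## 1 Introduction

Particle-SDCA (Oko et al., 2022) trains a mean field network through a finite-dimensional dual problem. It samples neurons from a Gibbs distribution $p[g]$ and re-weights them as the dual variable $g$ changes. The outer loop converges linearly, but the bound on the sampling cost is exponential in $1/\lambda$. Oko et al. ask which structural assumptions would improve this dependence.

Their iterates approach the optimum $p^*$ quickly, so the late sampling stages are about as easy as sampling $p^*$. This suggests a question: **if the trained distribution is easy to sample, how hard is it to find?**

The answer involves a property that their analysis does not use, namely the regularity of a neuron in its *input*. Let $N_r$ be the covering number at scale $r$ of a convex class containing the neurons. We obtain the exponent

$$\inf_r\{\log N_r+r^2/\lambda\}.$$

The same balance determines minimax regression rates from $1/\lambda$ observations (Yang & Barron, 1999). Here it controls the cost of optimization on a fixed training set.

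**Our contribution.** Table 1 summarizes the results.

- We give a globally convergent method that uses $N_r^3e^{2r^2/\lambda}$ neuron queries, up to a polynomial factor, assuming isoperimetry only at $p^*$.
- We prove a lower bound for every convex symmetric class, even when $p^*$ is a strongly log-concave product measure. The exponents match up to a logarithm in general, and up to a constant in the examples.
- For classes of dimension $k$, a second algorithm gives the sharp power $\lambda^{-k/2+O(1)}$.

| Class of neurons | Poincaré inequality at $p^*$ | Logarithm of query complexity |
|---|---|---|
| Constant functions | not assumed | $\Theta(1/\lambda)$ |
| Any non-learnable class | assumed | $\Theta(1/\lambda)$ |
| Any learnable class | assumed | $o(1/\lambda)$ |
| Hölder ball of order $s$ on $[0,1]^d$ | assumed | $\Theta(\lambda^{-d/(2s+d)})$ |
| Norm-constrained tanh, $d\ge\lambda^{-1/2}$ | assumed | $\Theta(\lambda^{-1/2})$ |
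| Dimension $k$ | assumed | $(k/2+O(1))\log(1/\lambda)$ |

Table 1: Complexity as $\lambda\to0$, apart from polynomial factors in the other parameters. The bound of Oko et al. has exponent of order $1/\lambda$ in every row.

## 2 Preliminaries

A neuron is any function $h_\theta$ with parameter $\theta\in\mathbb R^{\tilde d}$; it may itself be a deep network. Given inputs $x_1,\dots,x_n$, write $h(\theta)=(h_\theta(x_i))_{i\le n}$ and $f_p=\int h\,dp$. On $\mathbb R^n$ we use $\langle a,b\rangle=\frac1n\sum_i a_ib_i$ and its norm $\|\cdot\|$. The Euclidean norm of a parameter is $|\theta|$.

After rescaling $\theta$, the prior is $\mu=N(0,I)$. For $0<\lambda\le1$, we minimize

$$P(p)=\frac1n\sum_{i=1}^n\ell_i(f_{p,i})+\lambda\,\mathrm{KL}(p\|\mu).\tag{1}$$

Let $\mathcal F$ be a convex class of functions into $[-1,1]$ with $\mathcal F=-\mathcal F$.

**Assumption 1.**

- **(A1)** Each $\ell_i$ is convex and $1$-smooth, and $|\ell_i'|\le2$ on $[-1,1]$.
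- **(A2)** Each $h_\theta$ belongs to $\mathcal F$, and $\theta\mapsto h_\theta(x_i)$ is $L$-Lipschitz.
- **(A3)** The minimizer satisfies $\mathrm{Var}_{p^*}u\le\alpha^{-1}\mathbb E_{p^*}|\nabla u|^2$ for all bounded Lipschitz $u$.

Other constants in (A1) can be absorbed into $\lambda$. A log-Sobolev inequality for $p^*$ implies (A3).

Put $p[g]\propto\mu\,e^{-\langle g,h\rangle/\lambda}$ and $\ell'(f)=(\ell_i'(f_i))_i$. By Proposition 1 of Oko et al., the optimum is characterized by

$$p^*=p[g^*],\qquad g^*=\ell'(f^*),\qquad f^*=f_{p^*}.\tag{2}$$

Convexity and smoothness give

$$\|\ell'(f)-g^*\|^2\le\langle\ell'(f)-g^*,f-f^*\rangle.\tag{3}$$

**Query model.** The algorithm knows $\mathcal F$, the data, the losses and $\lambda,L,\alpha$. A query at $\theta$ returns $h(\theta)$. The algorithm *solves* (1) if it returns $g$ with $\|g-g^*\|\le\epsilon$ with probability at least $2/3$.

This also controls the objective. Indeed, $P(p)-P(p^*)$ equals $\lambda\mathrm{KL}(p\|p^*)$ plus a Bregman term that is at most $\frac12\|f_p-f^*\|^2$. By Pinsker's inequality, $\|g-g^*\|\le\epsilon$ implies $P(p[g])-P(p^*)\le4\epsilon/\lambda$. Conversely, for the squared loss, the residuals of any $\epsilon^2/2$-optimal $p$ are within $\epsilon$ of $g^*$.

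Let $N_r$ be the least number of closed $\|\cdot\|$-balls of radius $r$, centered in $[-1,1]^n$, that cover the restriction of $\mathcal F$ to the data. The letters $C,c$ denote positive absolute constants. All polynomial parameters are collected in

$$X=2+n+\tilde d+L+\lambda^{-1}+\alpha^{-1}+\epsilon^{-1}.$$

## 3 Proposed method

### 3.1 Re-weighting a chain that has not mixed

Let $\psi:\mathbb R^n\to\mathbb R$ be $H$-Lipschitz, where $H=6X$. Let $K_\psi$ be the $\frac12$-lazy Metropolis kernel for $\nu_\psi\propto\mu\,e^{\psi\circ h}$. Its proposed increments have independent coordinates with density $\sigma^{-1}\cos^2(\pi t/2\sigma)$ on $[-\sigma,\sigma]$. Each step uses at most one query.

A *run* is a trajectory $\theta_1,\dots,\theta_\tau$ of this kernel, started at $\theta_0\sim\mu$ unless stated otherwise. Define

$$w_t(g)=e^{-\langle g,h(\theta_t)\rangle/\lambda-\psi(h(\theta_t))},\qquad \hat f(g)=\frac{\sum_tw_t(g)h(\theta_t)}{\sum_tw_t(g)}.$$

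The routine **Fit** returns the solution $\hat g$ of $g=\ell'(\hat f(g))$. This is the dual optimum on the fixed weighted particles, which is the problem addressed by the re-weighting stage of Particle-SDCA. It needs no further queries. Since $-\hat f$ is the gradient of a convex function, (3) gives $\|\hat g-g^*\|^2\le\langle\hat g-g^*,\hat f(g^*)-f^*\rangle$. Hence

$$\|\hat g-g^*\|\le\|\hat f(g^*)-f^*\|.\tag{4}$$

Write $w_t=w_t(g^*)$. Call a run *effective* if $\sum_tw_t\ge M\max_tw_t$, for the threshold $M$ below. Well-spread weights usually do not certify accuracy, since the chain may have missed a mode. Under (A3) they do, however slowly $K_\psi$ mixes.

**Lemma 1.** *For $J\ge X$ and $0<\epsilon_0<1$, there are $\sigma>0$ and $M\le(J/\epsilon_0)^C$, depending only on the known parameters, with the following property. For every $H$-Lipschitz $\psi$, every $\tau\le e^J$ and every measurable $|\varphi|\le1$,*

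$$\Pr\left(\text{the run is effective and }\left|\frac{\sum_tw_t\varphi(\theta_t)}{\sum_tw_t}-\mathbb E_{p^*}\varphi\right|>\epsilon_0\right)\le e^{-J}.$$

The proof is in Appendix A. From now on, fix $\epsilon_0=\min\{\epsilon,\lambda^3/200\}$ and $J=X^{C_0}$, with $C_0$ a large absolute constant.

Call $g$ *good* if $\|g-g^*\|\le\epsilon_0$. Call a run *misleading* if it is effective but its Fit is not good. Lemma 1, applied to the coordinates of $h$, and (4) give

$$\Pr(\text{a run is misleading})\le ne^{-J}.\tag{5}$$

### 3.2 Exploration and selection

We must produce an effective run without knowing $g^*$. We guess $f^*$ to accuracy $r$, and repeatedly penalize the region of output space where the chain spends the most time. The penalty is a variant of the flat-histogram rule of Wang & Landau (2001).

> **Algorithm 1 (Exploration).** Let $\mathcal N$ be an $r$-net of size $N_r$, and let $\tau=\lceil MN_re^{1+2r^2/\lambda}\rceil$.
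>
> For each $f_0\in\mathcal N$, set $m_j=0$ for all $j\in\mathcal N$, and repeat $N_r\lceil3/\lambda\rceil$ times:
>
> 1. Set $\psi(f)=-\langle\ell'(f_0),f\rangle/\lambda+\min_{j\in\mathcal N}\{(r/\lambda)\|f-j\|-m_j\}$.
> 2. Make a run of length $\tau$, and append its Fit to a list.
> 3. Assign each $h(\theta_t)$ to a nearest point of $\mathcal N$. Increase $m_j$ by one for a most frequent $j$.

The list may contain spurious solutions produced by metastable states. To remove them, we test whether a candidate still satisfies (2) when its chain starts from another candidate's particles.

Let $K_g$ be the kernel for $\psi=-\langle g,\cdot\rangle/\lambda$. Put

$$\tau_0=\lceil e^2M\rceil,\qquad \bar K_g=\frac1{\tau_0}\sum_{t=1}^{\tau_0}K_g^t,\qquad \zeta=5\epsilon_0/\lambda.$$

> **Algorithm 2 (Selection).** Start with $\bar g=0$. For each $g$ in the list:
>
> 1. Let $\tilde f$ be the average of $h$ over $\lceil4J/\zeta^2\rceil$ independent draws from $\mu\bar K_g\bar K_{\bar g}$.
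> 2. If $\|\bar g-\ell'(\tilde f)\|\le3\zeta$, replace $\bar g$ by the Fit of a fresh run of $K_{\bar g}$ of length $\tau_0$. Otherwise replace $\bar g$ by $g$.
>
> Return $\bar g$.

## 4 Complexity analysis

**Theorem 1.** *Under Assumption 1, for every $r\in[\sqrt\lambda,1]$, Algorithms 1 and 2 solve (1) with at most*

$$N_r^3\,e^{2r^2/\lambda}X^C$$

*queries.*

The proof is in Appendix B. Given the net, the running time outside the finite-dimensional convex problems in Fit is polynomial in this bound.

The square in $r^2/\lambda$ is essential to the results below. Sampling directly at each guess, and bounding the density ratio to $p^*$, gives $e^{O(r/\lambda)}$. For Hölder classes that yields the exponent $\lambda^{-d/(s+d)}$, which is not optimal.

Say that $k$ points are *$r$-shattered* if every vector in $[-r,r]^k$ is the restriction to them of a member of $\mathcal F$. For convex symmetric classes this is the usual notion of fat-shattering. Let $\mathrm{fat}(r)$ be the supremum of such $k$.

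**Theorem 2.** *Suppose that $k\ge2$ points are $r$-shattered and $k\lambda\le r^2$. Then solving (1) to accuracy $cr$ requires at least*

$$\left(\frac{cr^2}{k\lambda}\right)^{(k-1)/2}$$

*queries in the worst case, even if queries return all derivatives of $h$. The hard instances have squared loss, $n=\tilde d=k$, labels in $[-1,1]$, and first and second derivatives of each $h_i$ bounded by $C$. Their optimum is a product measure with $\frac12I\preceq-\nabla^2\log p^*\preceq2I$.*

The proof is in Appendix C. To combine the two bounds, define

$$k_\lambda=\max\{k\ge0:\text{ some }k\text{ points are }\sqrt{k\lambda}\text{-shattered}\}\le1/\lambda.$$

**Theorem 3.** *For every $\mathcal F$, problem (1) can be solved under Assumption 1 with*

$$X^C\exp\left(Ck_\lambda\log\frac2{\lambda k_\lambda}\right)$$

*queries, where the exponent is zero if $k_\lambda=0$. If $k_\lambda\ge C$, then $\exp(ck_\lambda)$ queries are necessary on instances with $X\le C/\lambda$.*

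*In particular, a bound $X^{O(1)}e^{o(1/\lambda)}$ is attainable if and only if $\mathrm{fat}(r)<\infty$ for every $r>0$.*

The last condition characterizes uniform Glivenko–Cantelli classes (Alon et al., 1997). It is the meaning of "learnable" in Table 1. The logarithmic gap disappears in the following examples.

**Corollary 1.** *Up to factors $X^C$, the query complexity under Assumption 1 is:*

- *$\exp(\Theta_{s,d}(\lambda^{-d/(2s+d)}))$ for the unit Hölder ball of order $s$ on $[0,1]^d$;*
- *$\exp(\Theta(\lambda^{-1/2}))$ for the convex hull of $\{x\mapsto\tanh(w^\top x):|w|\le1\}$ on the unit ball of $\mathbb R^d$, if $d\ge\lambda^{-1/2}$. The upper bound holds for every $d$.*

Theorem 3 and the corollary are proved in Appendix D. For finite-dimensional classes we can also identify the leading constant in the exponent.

**Theorem 4.** *Suppose that Assumption 1 holds and that the restriction of $\mathcal F$ to the data spans a space of dimension $k\ge1$. Put $\Lambda=2+2/(k\lambda)$. Then (1) can be solved with $(C\sqrt\Lambda\log\Lambda)^kX^C$ queries.*

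The algorithm and proof are in Appendix E. A convex symmetric class of dimension $k$ shatters $k$ points at some positive scale, so Theorem 2 gives the lower bound $\Omega_{\mathcal F}(\lambda^{-(k-1)/2})$. The optimal power is therefore $k/2+O(1)$.

**Remark 1.** Both structural assumptions are needed. Without a restriction on $\mathcal F$, Theorem 3 gives $e^{\Omega(1/\lambda)}$. Without (A3), the same lower bound holds even for neurons that are constant in $x$ (Appendix C).

## 5 Additional related works

The global rates of Nitanda et al. (2021; 2022), Oko et al. (2022), Chizat (2022) and Kook et al. (2024) for these networks use log-Sobolev inequalities for a whole family of Gibbs distributions. The work closest to our hypothesis is Wang & Chizat (2026). They show that a Poincaré inequality at the minimizer gives the sharp *local* rate of mean field Langevin dynamics, starting in a small $\chi^2$-neighborhood. Our results concern the cost from an uninformed start.

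Singh & Vishnoi (2014) and Montanari (2015) relate maximum entropy problems to counting, without assuming that the solution mixes rapidly. Domke (2015) optimizes over a known set of fast-mixing parameters. No such set is known in our setting.

Several of our tools are classical:

- Adaptive penalties come from Wang & Landau (2001) and Laio & Parrinello (2002), and fitting on re-weighted chains from Geyer & Thompson (1992).
- Lemma 1 adapts the tilted-operator method for Markov chain concentration (Lezaud, 1998) to a killed chain.
- Appendix E uses the importance weights of Jarzynski (1997) and Neal (2001). It also uses a functional version of the symmetrization bound of Milman & Pajor (2000), proved with an entropy argument of Cover & Zhang (1994).

## 6 Conclusion

When a mean field optimum is easy to sample, the cost of finding it is governed by the statistical complexity of the neuron class at sample size $1/\lambda$. Two questions remain. One is the logarithmic gap for general classes. The other is the complexity of a particular explicit architecture, since our lower bounds allow an unknown parametrization $\theta\mapsto h_\theta$.

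## References

- Alon, Ben-David, Cesa-Bianchi, Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.
- Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*, 2022.
- Cover, Zhang. On the maximum entropy of the sum of two dependent random variables. *IEEE Trans. Inf. Theory*, 1994.
- Domke. Maximum likelihood learning with arbitrary treewidth via fast-mixing parameter sets. *NeurIPS*, 2015.
- Geyer, Thompson. Constrained Monte Carlo maximum likelihood for dependent data. *JRSS B*, 1992.
- Jarzynski. Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.*, 1997.
- Kolmogorov, Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
- Kook, Zhang, Chewi, Erdogdu, Li. Sampling from the mean-field stationary distribution. *COLT*, 2024.
- Laio, Parrinello. Escaping free-energy minima. *PNAS*, 2002.
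- Lezaud. Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.*, 1998.
- Mendelson, Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 2003.
- Milman, Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math.*, 2000.
- Montanari. Computational implications of reducing data to sufficient statistics. *Electron. J. Stat.*, 2015.
- Neal. Annealed importance sampling. *Stat. Comput.*, 2001.
- Nitanda, Wu, Suzuki. Particle dual averaging. *NeurIPS*, 2021.
- Nitanda, Wu, Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.
- Oko, Suzuki, Nitanda, Wu. Particle stochastic dual coordinate ascent. *ICLR*, 2022.
- Singh, Vishnoi. Entropy, optimization and counting. *STOC*, 2014.
- Wang, Chizat. Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999, 2026.
- Wang, Landau. Efficient, multiple-range random walk algorithm to calculate the density of states. *Phys. Rev. Lett.*, 2001.
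- Yang, Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

# Appendix

## A Accuracy of effective runs (proof of Lemma 1)

Write $\nu=\nu_\psi$ and $K=K_\psi$. Since $e^{-2H}\le d\nu/d\mu\le e^{2H}$, invariance gives $\mu K^t\le e^{4H}\mu$. Set

$$R=\sqrt{\tilde d}+\sqrt{2(2J+4H+1)},\qquad \sigma^{-1}=\sqrt{\tilde d}\,(R+1+2HL).$$

By Gaussian concentration and a union bound, some $|\theta_t|$ exceeds $R$ with probability at most $e^{-J}/2$.

**Comparison of Dirichlet forms.** Let $q$ be the increment density. Its Fisher information is $\pi^2/\sigma^2$ in every direction. For bounded $u$, put

$$D_u(\theta)=\int(u(\theta')-u(\theta))^2q(\theta'-\theta)\,d\theta'.$$

Cauchy–Schwarz and $\int\nabla q=0$ give $|u-q*u|^2\le D_u$ and $|\nabla(q*u)|^2\le\pi^2\sigma^{-2}D_u$. Applying (A3) to $q*u$ yields

$$\mathrm{Var}_{p^*}u\le2\left(1+\frac{\pi^2}{\alpha\sigma^2}\right)\mathbb E_{p^*}D_u.$$

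Fix an integer $a$ and define

$$w=e^{-\langle g^*,h\rangle/\lambda-\psi\circ h-a},\qquad \Omega=\{|\theta|\le R,\ w(\theta)\le1\}.$$

Then $w\nu=Zp^*$ for a constant $Z$. Along a proposed step with an endpoint in $\Omega$, both $\log w$ and $\log\nu$ change by at most one. For such a step,

$$Zp^*(\theta)\le e^2\min\{\nu(\theta),\nu(\theta')\}.$$

The Dirichlet form of $K$ is

$$\mathcal E(u)=\frac14\iint(u(\theta')-u(\theta))^2q(\theta'-\theta)\min\{\nu(\theta),\nu(\theta')\}\,d\theta\,d\theta'.$$

Consequently, whenever $u$ vanishes outside $\Omega$,

$$Z\,\mathrm{Var}_{p^*}u\le\kappa\,\mathcal E(u),\qquad \kappa=8e^2\left(1+\frac{\pi^2}{\alpha\sigma^2}\right)\le J^C.\tag{6}$$

**Exponential moment.** Let $\bar\varphi=\pm(\varphi-\mathbb E_{p^*}\varphi)$. It is centered and bounded by $2$, so

$$\mathbb E_{p^*}[\bar\varphi u^2]\le4\sqrt{\mathrm{Var}_{p^*}u\cdot\mathbb E_{p^*}u^2}\le\frac{\epsilon_0}2\mathbb E_{p^*}u^2+\frac8{\epsilon_0}\mathrm{Var}_{p^*}u.$$

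Put $\xi=\frac{\epsilon_0}{8\kappa}w(\bar\varphi-\epsilon_0/2)$. By (6), $\int\xi u^2d\nu\le\mathcal E(u)$ for $u$ supported in $\Omega$. Hence

$$\int u\,Ku\,d\nu\le\int(1-\xi)u^2d\nu\le\int e^{-\xi}u^2d\nu.$$

Let $G$ be multiplication by $1_\Omega e^{\xi/2}$. Laziness makes $GKG$ positive semidefinite on $L^2(\nu)$, and the last display bounds its norm by one. Since $\xi\le1$ on $\Omega$, the stationary chain satisfies

$$\mathbb E\left[e^{\sum_t\xi(\theta_t)}1\{\theta_1,\dots,\theta_\tau\in\Omega\}\right]=\langle G1,(GKG)^{\tau-1}G1\rangle_{L^2(\nu)}\le e.$$

Starting from $\mu$ multiplies this bound by at most $e^{2H}$.

Suppose the event in the lemma occurs and the run stays within radius $R$. Take $a=\lceil\max_t\log w_t\rceil$, which has at most $4H+2$ possible values. The run then lies in $\Omega$, and $\sum_tw(\theta_t)\ge M/e$. For one sign of $\bar\varphi$,

$$\sum_t\xi(\theta_t)\ge\frac{\epsilon_0^2M}{16e\kappa}.$$

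With $M=C\kappa J/\epsilon_0^2$, Markov's inequality and a union bound over $a$ and the sign bound this probability by $e^{-J}/2$. ∎

## B Proof of Theorem 1

**Lemma 2.** *Algorithm 1 always produces an effective run.*

*Proof.* By convexity, $f^*$ lies in the closure of the restriction of $\mathcal F$. Consider the pass for an $f_0$ with $\|f_0-f^*\|\le r$. Put $v=(\ell'(f_0)-g^*)/\lambda$, so that $\|v\|\le r/\lambda$.

A particle with output $f$ has log-weight

$$\langle v,f\rangle+\max_j\{m_j-(r/\lambda)\|f-j\|\}.$$

This is at most $\Gamma=\max_j\{m_j+\langle v,j\rangle\}$. If $\|f-j\|\le r$, it is at least $m_j+\langle v,j\rangle-2r^2/\lambda$.

Initially $\Gamma\le1/\lambda$. At the end of the pass some $m_j\ge3/\lambda$, so $\Gamma\ge2/\lambda$. Thus $\Gamma$ increases in some round. Before that update, the selected $j$ satisfies $m_j+\langle v,j\rangle>\Gamma-1$.

At least $\tau/N_r$ particles of this round were assigned to $j$. Therefore

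$$\frac{\sum_tw_t}{\max_tw_t}\ge\frac\tau{N_r}e^{-1-2r^2/\lambda}\ge M.\qquad∎$$

**Lemma 3.** *Given $m$ candidates of norm at most $2$, one of which is good, Algorithm 2 returns a good candidate with probability at least $1-2mne^{-J}$. It uses at most $mX^C$ queries.*

*Proof.* If $\|g-g^*\|\le\lambda$, every weight in a run of $K_g$ lies in $[e^{-1},e]$. Every such run of length $\tau_0$ is therefore effective.

If $g$ is good, the weighted and plain averages of any $|\varphi|\le1$ differ by at most $e^{2\epsilon_0/\lambda}-1\le3\epsilon_0/\lambda$. Lemma 1 then gives, for every initial law $\nu_0\le e^{4H}\mu$,

$$|\mathbb E_{\nu_0\bar K_g}\varphi-\mathbb E_{p^*}\varphi|\le\epsilon_0+3\epsilon_0/\lambda+2e^{4H-J}\le\zeta.\tag{7}$$

By Hoeffding's inequality and (5), outside an event of probability $2mne^{-J}$, every $\tilde f$ is within $\zeta$ of its conditional mean and no run in step 2 is misleading. Assume this from now on.

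*A good $\bar g$ stays good.* Apply (7) to $\bar g$, with $\nu_0=\mu\bar K_g$. It gives $\|\tilde f-f^*\|\le2\zeta$, so the test passes and the new Fit is good.

*A good $g$ makes $\bar g$ good.* This is clear if the test fails. Suppose it passes, and put $q=p^*\bar K_{\bar g}$. Applying (7) with $\varphi=\bar K_{\bar g}h_i$ gives $\|\tilde f-f_q\|\le2\zeta$. Hence $\|\bar g-\ell'(f_q)\|\le5\zeta$.

Since $\bar K_{\bar g}$ preserves $p[\bar g]$, data processing gives

$$0\ge\mathrm{KL}(q\|p[\bar g])-\mathrm{KL}(p^*\|p[\bar g])=\mathrm{KL}(q\|p^*)+\frac1\lambda\langle\bar g-g^*,f_q-f^*\rangle.$$

Together with (3), this implies

$$\|\ell'(f_q)-g^*\|^2\le\langle\ell'(f_q)-\bar g,f_q-f^*\rangle\le10\zeta.$$

Thus $\|\bar g-g^*\|\le5\zeta+\sqrt{10\zeta}\le\lambda$. The next run is effective, and its Fit is good. Each pass through the two steps uses at most $X^C$ queries. ∎

Algorithm 1 makes $m=N_r^2\lceil3/\lambda\rceil$ runs. We have $N_r\le\lceil1/r\rceil^n\le e^{X^2}$. For large $C_0$, it follows that $\tau\le e^J$ and $3mne^{-J}\le1/3$.

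Each run starts afresh, so (5) applies conditionally on the past. Lemmas 2 and 3 now prove the theorem, with $m(\tau+X^C)$ queries. ∎

## C Lower bounds

### C.1 Proof of Theorem 2

We hide a bump that changes the predictions but cancels from the optimal Gibbs potential.

Use the shattered points as data. Any output vector in $[-r,r]^k$ is then realized in $\mathcal F$. Dividing outputs and labels by $r$ replaces $\lambda$ by $\lambda/r^2$, so we may assume $r=1$. Put

$$R=(k\lambda)^{-1/2}\ge1,\qquad y_i=-\tfrac1{10},\qquad \phi(t)=\tfrac1{10}\tanh(t/R).$$

For $0\le s\le1/5$, let $\pi_s(t)\propto\exp(-t^2/2-R^2s\phi(t))$. The second derivative of its potential lies in $[1/2,2]$. The function $m(s)=-\mathbb E_{\pi_s}\phi$ satisfies $m(0)=0$. By the Poincaré inequality for $\pi_s$,

$$0\le m'(s)=R^2\,\mathrm{Var}_{\pi_s}\phi\le1/50.$$

**The instances.** Draw $u$ uniformly from $[1,2]^k$. There is a unique $t\in[1/25,1/10]$ such that $g=tu$ satisfies

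$$\sum_ig_ie_i=0,\qquad e_i:=g_i+m(g_i)-\tfrac1{10}.\tag{8}$$

Indeed, $\sum_i u_ie_i$ is strictly increasing in $t$, negative at $1/25$, and nonnegative at $1/10$.

Let $\pi_g=\bigotimes_i\pi_{g_i}$, and let $\theta_g$ be its mode. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[9,\infty)$. Set $b(\theta)=\chi(|\theta-\theta_g|^2/k)$.

Strong log-concavity gives $\mathbb E_{\pi_g}|\theta-\theta_g|^2\le2k$, so $\mathbb E_{\pi_g}b\ge1/2$. Define

$$h_i(\theta)=\phi(\theta_i)+\frac{e_i\,b(\theta)}{\mathbb E_{\pi_g}b}.$$

Then $|h_i|\le1$, and its first two derivatives are bounded by $C$. By (8), the bump cancels from $\langle g,h\rangle$, so $p[g]=\pi_g$. Also $\mathbb E_{\pi_g}h_i-y_i=g_i$. By (2), $g^*=g$ and $p^*=\pi_g$.

**The bump is hard to find.** For every $v\in\mathbb R^k$ and $\rho>0$,

$$\Pr(\|g-v\|\le\rho)\le(C\rho)^{k-1}.\tag{9}$$

To see this for $\rho\le1$, round $t$ to a grid in $[1/25,1/10]$ of mesh at most $\rho$ and size at most $2/\rho$. For each grid value, the event confines $u$ to a Euclidean ball of radius $75\rho\sqrt k$, whose volume is at most $(C\rho)^k$. Summing proves (9), since $k\ge2$.

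The coordinates of $\theta_g$ are $-R\xi_i$, where $g_i=10\xi_i\cosh^2\xi_i$ and $0\le\xi_i\le1/50$. Hence

$$\|g-g'\|\le\frac{11|\theta_g-\theta_{g'}|}{R\sqrt k}.$$

The values of $g$ whose bump contains a fixed query therefore form a set of diameter at most $66/R$. By (9), this set has probability at most $(C/R)^{k-1}$.

Run a $Q$-query algorithm on the reference neurons $h_i^0(\theta)=\phi(\theta_i)$. Its queries and output are independent of $u$. It behaves identically on $h$ unless one of those queries meets the support of $b$. By (9), for small $c$ its reference output is within $c$ of $g$ with probability at most $1/6$. Success therefore requires

$$\tfrac23\le\tfrac16+Q(C/R)^{k-1}.\qquad∎$$

### C.2 The lower bound without (A3)

Take $n=1$, squared loss, $y_1=1$ and $\tilde d=k=\lfloor1/(500\lambda)\rfloor$. For $z$ uniform in $\{\pm9\}^k$, let $h_\theta\equiv\chi(|\theta-z|^2/k)$. Then

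$$P(N(z,I))\le\tfrac1{32}+\tfrac{81}2k\lambda<\tfrac18,$$

so $f^*>1/2$. For $h\equiv0$ we have $f^*=0$.

A query in the support of the bump disagrees in sign with $z$ in at most $k/9$ coordinates. For a fixed query this has probability at most $e^{-k/4}$. Distinguishing the two cases, as accuracy $1/4$ requires, takes $e^{\Omega(1/\lambda)}$ queries. ∎

## D Proofs of Theorem 3 and Corollary 1

Mendelson & Vershynin (2003, Theorem 1) prove that a class bounded by one has $L^2$ covering number at most $(2/r)^{C\,\mathrm{fat}(c_1r)}$. This holds for every probability measure and $0<r<1$, with an absolute constant $c_1\le1$.

Take $r=\sqrt{(k_\lambda+1)\lambda}/c_1$, so that $\mathrm{fat}(c_1r)\le k_\lambda$. If $r<1$, Theorem 1 gives the upper bound. Otherwise $1/\lambda\le C(k_\lambda+1)$, and we apply Theorem 1 with radius $1$ and the net $\{0\}$.

For the lower bound, use Theorem 2 with $r=\sqrt{\lambda k_\lambda}$ on a subset of $k=\lfloor c'k_\lambda\rfloor$ shattered points. For a small absolute $c'$, it gives at least $e^{k-1}$ queries.

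If $\mathrm{fat}(r)=\infty$ for some $r$, then $k_\lambda\ge\lfloor r^2/\lambda\rfloor$. Otherwise, the inequality $\lambda k_\lambda\le\max\{r^2,\lambda\,\mathrm{fat}(r)\}$, valid for all $r$, shows that $\lambda k_\lambda\to0$. Since $x\log(2/x)\to0$ as $x\to0$, Theorem 3 follows.

For the Hölder ball, $\log N_r\le C_{s,d}r^{-d/s}$ (Kolmogorov & Tikhomirov, 1959). Disjoint bumps give $\mathrm{fat}(r)\ge c_{s,d}r^{-d/s}$ for small $r$. Apply Theorem 1 with $r=\lambda^{s/(2s+d)}$, and the lower bound of Theorem 3.

For the tanh class, let $Z_i$ be independent standard Gaussians. Sudakov's minoration and the Sudakov–Fernique comparison give

$$r\sqrt{\log N_r}\le\frac C{\sqrt n}\,\mathbb E\sup_{|w|\le1}\sum_iZ_i\tanh(w^\top x_i)\le\frac C{\sqrt n}\,\mathbb E\Big|\sum_iZ_ix_i\Big|\le C.$$

Take $r=\lambda^{1/4}$ in Theorem 1. Conversely, any $k\le d$ basis vectors are $\tanh(k^{-1/2})$-shattered. Thus $k_\lambda\ge c\lambda^{-1/2}$ for small $\lambda$ when $d\ge\lambda^{-1/2}$. ∎

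## E The sharp power in finite dimension (proof of Theorem 4)

Identify the span of the restricted class, with norm $\|\cdot\|$, with Euclidean $\mathbb R^k$. Let $\eta^*$ be the projection of $-g^*/\lambda$ onto it. Put $B=k\Lambda$, so that $\|\eta^*\|\le B\le2X$. Define

$$\mathcal G=\{\eta\in\sqrt k\,\mathbb Z^k:\|\eta\|\le3B\},\qquad \delta=C_1(k\log\Lambda+\log X),\qquad \beta=k/\delta,$$

$$p_0=\left(\frac\beta{6e^3\sqrt\Lambda}\right)^k,\qquad T=\lceil100B(4e^2)^k/p_0\rceil,\qquad \tau=\lceil e^{28k}M\rceil.$$

We have $|\mathcal G|\le(C\Lambda)^k$ and $k\log(1/\beta)\le\delta/e$. Taking $C_1$ to be a large multiple of $C_0$ therefore ensures

$$\beta\le1/4,\qquad 2|\mathcal G|T\tau\le e^\delta.\tag{10}$$

For large $C_0$, we also have $J\ge\delta+6B+\log n+10$.

### E.1 The algorithm

Maintain a pool of particles with log-weights $(\theta,\omega)$. Initially it contains only $(\theta_0,0)$, with $\theta_0\sim\mu$. The pool defines the convex, $1$-Lipschitz function

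$$A(\eta)=\max_{(\theta,\omega)}\{\omega+\langle\eta,h(\theta)\rangle\}.$$

Repeat the following $T$ times, and then apply Algorithm 2 to the list.

1. Draw $z$ uniformly from the ball of radius $3B$. Draw $\tilde\eta$ from $\rho_z(\eta)\propto\exp(-\beta[A(\eta)+\|\eta-z\|^2/(2B)])$.
2. Round $\tilde\eta$ to a nearest lattice point $\eta$, so that $\|\eta-\tilde\eta\|\le k/2$. Skip the round if $\eta\notin\mathcal G$.
3. From a pair $(\theta,\omega)$ attaining $A(\eta)$, make a run of length $\tau$ with $\psi=\langle\eta,\cdot\rangle$. Append its Fit to the list.
4. Add each $\theta_t$ to the pool with log-weight $\omega+\langle\eta,h(\theta)-h(\theta_t)\rangle-\delta$.

For every $t$, the updated function $A^+\ge A$ satisfies

$$A^+(\eta')\ge A(\eta)-\delta+\langle\eta'-\eta,h(\theta_t)\rangle.\tag{11}$$

### E.2 Control of the adaptive pool

Embed the pool in a tree in which each node starts an independent run for every $\eta\in\mathcal G$ and every round index. The kernel for $\eta$ preserves $\mu e^{\langle\eta,h\rangle}$. By induction, a fixed node at depth $j$ satisfies $\mathbb E[e^\omega\varphi(\theta)]=e^{-j\delta}\mathbb E_\mu\varphi$. By (10),

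$$\mathbb E\sum_{\text{nodes}}e^\omega\varphi(\theta)\le2\mathbb E_\mu\varphi\qquad(\varphi\ge0).\tag{12}$$

Taking $\varphi=1$ shows that all log-weights are at most $5$, except with probability $2e^{-5}$.

Comparison with the root shows that a selected node has $\omega\ge-6B$. For each $\eta$, apply (12) with $\varphi(\theta)$ equal to the probability that a run from $\theta$ is misleading. By (5), the probability that any run used is misleading is at most $2e^{6B}|\mathcal G|Tne^{-J}\le e^{-10}$.

### E.3 Hitting a neighborhood of the optimum

At the start of a round, define

$$W(v)=\beta\left[A(\eta^*+v)+A(\eta^*-v)-2A(\eta^*)+\|v\|^2/B\right],\qquad S=\{W\le k\}.$$

The set $S$ is symmetric and convex, and lies in the ball of radius $\sqrt{B\delta}$. If $\|\cdot\|_S$ is its gauge, convexity gives $W(v)\ge k(\|v\|_S-1)$. Hence

$$\int e^{-W}\le e^kk!\,k^{-k}|S|\le e^k|S|.\tag{13}$$

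Call the round a *hit* if $\tilde\eta\in\eta^*+\beta S$. A hit is never skipped, since $B+\beta\sqrt{B\delta}+k/2\le3B$.

**Lemma 4.** *Given the past, a round is a hit with probability at least $p_0$.*

*Proof.* Integration by parts shows that $\rho_z$ has mean $z-B\,\mathbb E_{\rho_z}\nabla A$. By Brouwer's theorem, this mean equals $\eta^*$ for some $z^*$ with $\|z^*\|\le2B$.

Let $\rho(v)=\rho_{z^*}(\eta^*+v)$, let $V,V'$ be independent with this density, and let $\mathsf h$ denote differential entropy. Three standard facts follow from log-concavity:

- Jensen's inequality gives $\log(\rho*\rho)(0)\ge-\mathsf h(V+V')$.
- We have $\mathsf h(\frac{V+V'}2)\le-\mathbb E\log\rho(\frac{V+V'}2)\le\mathsf h(V)$.
- Integrating the tangent inequality for $-\log\rho$ gives $\mathsf h(V)\le k-\log\rho(0)$.

Thus $(\rho*\rho)(0)\ge(2e)^{-k}\rho(0)$. Since $\rho(v)\rho(-v)=\rho(0)^2e^{-W(v)}$, (13) gives $\rho(0)|S|\ge(2e^2)^{-k}$.

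With probability $(3\sqrt\Lambda)^{-k}$ we have $\|z-z^*\|\le\sqrt{kB}$. In that case,

$$\rho_z(\eta^*+v)=\frac{\rho(v)e^{\langle b,v\rangle}}{\mathbb Ee^{\langle b,V\rangle}},\qquad b=\beta(z-z^*)/B.$$

The denominator is at most $e^{k/2}$, because $\rho$ is centered and $\beta/B$-strongly log-concave. Pairing $v$ with $-v$ gives

$$\rho_z(\eta^*+\beta S)\ge e^{-k/2}\int_{\beta S}\sqrt{\rho(v)\rho(-v)}\,dv\ge e^{-k}\beta^k\rho(0)|S|\ge\left(\frac\beta{2e^3}\right)^k.\qquad∎$$

### E.4 An ineffective hit makes progress

Consider the nonincreasing potential

$$\Phi=\int\exp\left(-\beta[A(\eta^*+v)+A(\eta^*-v)+\|v\|^2/B]\right)dv.$$

**Lemma 5.** *If a hit produces a run that is not effective, then $\Phi^+\le(1-\frac12(4e^2)^{-k})\Phi$.*

*Proof.* Choose $a\in\partial A(\eta^*)$. If $|\langle\eta^*-\eta,h(\theta_t)-a\rangle|\le14k$ for all $t$, the run is effective by the choice of $\tau$. So some $\Delta=h(\theta_t)-a$ violates this bound.

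Let $\Gamma=\max_{v\in S}\langle v,\Delta\rangle$, attained at $v_1$. Since the round is a hit and $\|\Delta\|\le2$,

$$14k<|\langle\eta^*-\eta,\Delta\rangle|\le\beta\Gamma+k.$$

Hence $\Gamma>13\delta$. On $S'=\frac34v_1+\frac14S\subset S$ we have $\langle v,\Delta\rangle\ge\Gamma/2$. Use (11) at $\eta^*+v$, and the subgradient inequality for $A(\eta)$ and $A(\eta^*-v)$. For $v\in S'$, this gives

$$A^+(\eta^*+v)+A^+(\eta^*-v)-2A(\eta^*)\ge\Gamma/2-\beta\Gamma-k-\delta\ge2\delta.$$

In units of $e^{-2\beta A(\eta^*)}$, the integrand of $\Phi$ on $S'$ falls from at least $e^{-k}$ to at most $e^{-2k}$. It increases nowhere. Since $|S'|=4^{-k}|S|$, the claim follows from (13). ∎

Initially $A$ is linear. If all log-weights are at most $5$, then $A(\eta)\le5+\|\eta\|$ throughout. Jensen's inequality, with $V\sim N(0,\frac B{2\beta}I_k)$, then gives

$$\log\frac{\Phi_{\rm initial}}{\Phi_{\rm final}}\le\beta(10+4B+2\mathbb E\|V\|)\le4B.$$

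By Lemma 5, at most $8B(4e^2)^k$ hits are ineffective. By Lemma 4, the number of hits stochastically dominates a binomial variable of mean at least $100B(4e^2)^k$. It exceeds $8B(4e^2)^k$ with probability at least $0.99$.

Together with E.2, this shows that the list contains a good candidate with probability at least $0.9$. Lemma 3 then returns a good candidate with total probability at least $2/3$.

Finally, $\beta^{-k}\le(C_1\log\Lambda)^kX^2$. The number of queries is therefore at most

$$T(\tau+X^C)\le(C\sqrt\Lambda\log\Lambda)^kX^{C}.\qquad∎$$
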